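# A Cube-Root Law for the Average Prediction Error of Linear Quantum Machine Learning Models with Local Observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum machine learning (QML) model with $T$ trainable gates, fitted to $N$ noisy samples of a function it can represent, has prediction error $\tilde O(T/N)$. This rate is optimal for the least favourable target, and it says nothing once $T>N$. We determine the rate for a typical target. We consider linear QML models built from trainable two-qubit gates and an observable of bounded locality and norm, with Gaussian label noise, and we average over targets whose gates are independent and Haar distributed. Over all architectures, encodings and input distributions, the largest average error of the best learner is $\min\{T/N,\,N^{-1/3}\}$ up to powers of $\ln N$. Thus $\tilde O(\varepsilon^{-3})$ samples suffice for average error $\varepsilon$, whatever the number of gates and qubits. The proof rests on a data-independent pruning rule that reduces every such model to $\tilde O(\varepsilon^{-2})$ parameters at mean squared error $\varepsilon$, and this exponent is also optimal. Kernel methods that are linear in the labels cannot attain the cube-root rate. The results concern sample complexity and do not provide an efficient training algorithm.

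## I. Introduction

Supervised quantum machine learning (QML) fits the gates of a parameterized quantum circuit to labelled data. A basic question is how the required amount of data grows with the circuit. Covering arguments bound the generalization error of a model with $T$ trainable gates and $N$ samples by $\tilde O(\sqrt{T/N})$ [2, 3]. Chen, Jiao, Li, Lu and Yang [1] obtained the faster rate $\tilde O(T/N)$ for the prediction error. They also gave a minimax lower bound of order $T/N$ for the Gaussian denoise problem, in which the labels are noisy outputs of the model itself.

These bounds suggest that the training set must grow in proportion to the circuit. They are vacuous when $T>N$, and numerical evidence indicates that uniform bounds do not explain how quantum models behave on small training sets [4]. A minimax lower bound, however, concerns only the least favourable parameters. It leaves open whether a *typical* target is as hard.

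Two extreme cases are easy. In a very shallow circuit, a local measurement sees few gates. In a very deep random circuit on many qubits, the output is almost constant [5]. Between them lie circuits in which the measurement sees many gates and the output still varies. The general tool for this range has been truncation to low-weight Pauli operators. Huang, Chen and Preskill [6] used it to learn arbitrary processes on locally flat input distributions, with sample complexity quasi-polynomial in $1/\varepsilon$. Angrisani et al. [7] showed that $n^{O(\ln(1/\varepsilon))}$ Pauli operators approximate a random $n$-qubit circuit of any architecture. Hardware noise is known to reduce the effective depth of a random circuit [8], and Cerezo et al. [9] have argued that models that provably avoid barren plateaus have a small effective description. These results do not determine the number of parameters or samples that a typical noiseless circuit requires.

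We determine both numbers, in the worst case over architectures and up to logarithms, for linear models with Haar-distributed two-qubit gates and a bounded local observable. The average prediction error follows $T/N$ until $T\approx N^{2/3}$. It then saturates at $N^{-1/3}$, and no choice of depth, connectivity, encoding or input distribution makes it larger. The reason is that every architecture can be pruned to $\tilde O(\varepsilon^{-2})$ parameters at mean squared error $\varepsilon$. The surviving parameters enter nonlinearly, and this is essential: least squares on any fixed set of features, including any Pauli truncation, has a strictly worse exponent.

Our starting point is the known expansion of second moments of a random circuit as a sum over trajectories [10–12]. The new ingredients are a rule that passes a parameter budget through the circuit, and a potential function that controls this budget along all trajectories at once. The lower bound uses the constant spectral gap of brickwork circuits proved by Baer and Haah [13].

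## II. Results

***Problem formulation.*** An *architecture* on $n$ qubits is a sequence $e_1,\dots,e_T$ of pairs of qubits in which every qubit appears. Gates are numbered backwards from the measurement. A parameter is a tuple $\theta=(U_1,\dots,U_T)$, where $U_t\in\mathrm U(4)$ acts on $e_t$. An *encoding* is any measurable map $x\mapsto\rho(x)$ into $n$-qubit states. The *linear QML model* [1, 14] is
$$
f_\theta(x)=\operatorname{Tr}\big[U_\theta^\dagger\,\mathcal O\,U_\theta\,\rho(x)\big],\qquad U_\theta=U_1U_2\cdots U_T .
$$
We assume that $\|\mathcal O\|\le1$ and that $\mathcal O$ is *$r$-local*, meaning that every string in its Pauli expansion acts on at most $r$ qubits. The number and position of these strings are unrestricted.

The training set $S=\{(x_i,y_i)\}_{i=1}^N$, with $N\ge2$, consists of independent samples
$$
x_i\sim\mu,\qquad y_i=f_\theta(x_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,\sigma^2).
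$$
Here $\mu$ is arbitrary, $\sigma>0$, and the noise is independent of the inputs. The empirical risk is $\hat R_S(g)=N^{-1}\sum_i(g(x_i)-y_i)^2$. The prediction error of $g$ is its excess population risk, which equals $\|g-f_\theta\|_\mu^2$ in the norm of $L^2(\mu)$.

Let the gates of the target $\theta$ be independent and Haar distributed. The *average prediction error* of a strategy $\mathcal A$, and its optimal value, are
$$
\mathcal E(\mathcal A)=\mathbb E_\theta\,\mathbb E_S\,\|\mathcal A(S)-f_\theta\|_\mu^2,\qquad \mathcal E^*=\inf_{\mathcal A}\mathcal E(\mathcal A).
$$
Strategies may be randomized and may output any function. One strategy within the model is always nearly optimal. The *Gibbs-trained model* draws $\tilde\theta$ with density proportional to $\exp(-N\hat R_S(f_{\tilde\theta})/2\sigma^2)$ with respect to Haar measure.

**Lemma 1.** *The Gibbs-trained model has average prediction error $2\mathcal E^*$.*

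*Proof.* This is a standard Bayesian identity. Given $S$, the parameters $\theta$ and $\tilde\theta$ are independent draws from the posterior. The mean squared distance between $f_\theta$ and $f_{\tilde\theta}$ is twice the posterior variance, whose expectation is $\mathcal E^*$. ∎

***Main results.*** For a set $F$ of gates, let $\mathcal A_F$ be the following strategy. Initialize all gates independently from Haar measure. Freeze the gates outside $F$, and minimize $\hat R_S$ over the gates in $F$. Subscripts on $O$ and $\Omega$ list everything on which the hidden constant depends.

**Theorem 1.** *Consider any linear QML model with $T$ two-qubit gates and an $r$-local observable of norm at most one. There is a set $F$, depending only on the architecture, the observable and $N$, such that for every encoding and every input distribution*
$$
\mathcal E(\mathcal A_F)=O_{r,\sigma}\!\left(\min\left\{\frac{T\ln N}{N},\ \frac{\ln^{7/3}N}{N^{1/3}}\right\}\right).
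$$

The first term is the rate of [1]. The second does not involve $T$ or $n$, even logarithmically. By Lemma 1, the same bound holds for the Gibbs-trained model, in which all $T$ gates are trained.

Both terms are necessary.

**Theorem 2.** *For all $T\ge1$ and $N\ge2$, there is a one-dimensional brickwork model with at most $T$ gates and observable $Z_1$, together with an encoding and an input distribution, for which*
$$
\mathcal E^*=\Omega_\sigma\!\left(\min\left\{\frac{T}{N\ln N},\ \frac1{N^{1/3}}\right\}\right).
$$

For fixed $r$ and $\sigma$, the supremum of $\mathcal E^*$ over models with at most $T$ gates and over input distributions is therefore $\min\{T/N,N^{-1/3}\}$ up to powers of $\ln N$.

Call a strategy *linear* if it outputs $\sum_i y_iw_i$, where the functions $w_i$ may depend on everything the learner knows except the labels. Examples are least squares on a fixed set of features, and ridge regression with any classical or quantum kernel, provided that the kernel and the regularization are chosen without the labels.

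**Theorem 3.** *For every $N\ge2$, there is a binary-tree model with $O(\ln N)$ gates, observable $Z_1$ and random product-state inputs on which every linear strategy has average prediction error $\Omega_\sigma(N^{-0.26})$.*

Separations between variational and kernel models were known for specially constructed targets [14]. Theorem 3 holds on average over Haar targets, and it shows that no linear strategy can achieve Theorem 1.

***Role of the assumptions.*** Three features of the setting cannot be removed.

**Proposition 1.** *Make any one of the following changes:*

*(a) replace the average over $\theta$ by a supremum;*

*(b) allow every observable of norm at most one;*

*(c) allow data-encoding gates between the trainable gates.*

*Then there is $c_\sigma>0$ such that, for all large $T$ and all $N\le c_\sigma T$, some model with at most $T$ gates and some input distribution force every strategy to have error $\Omega(1)$.*

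## III. Discussion

For typical targets of linear models with local observables, gate counting gives the right worst-case learning curve only up to $T\approx N^{2/3}$. Larger circuits either add parameters that have little influence, or spread the observable over so many qubits that the signal shrinks. The extreme case is a fully scrambled register of $w$ qubits, which has about $4^w$ parameters and output variance about $2^{-w}$. Our results show that no architecture beats this exchange rate by more than logarithmic factors.

The errors above are additive, but they also give relative statements. If the mean output variance of a model is $V$, then $\tilde O((\eta V)^{-2})$ parameters and $\tilde O((\eta V)^{-3})$ samples suffice to explain all but a fraction $\eta$ of it on average. This is a quantitative statistical counterpart of the link between trainability and small descriptions proposed in [9].

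Several questions remain. We have not shown that the empirical risk can be minimized efficiently. The proof needs independent gates, so it does not cover weight sharing. It also does not cover circuits with fixed entangling gates and trainable single-qubit gates, for which the exponent may differ. Finally, the powers of $\ln N$ in Theorems 1 and 2 do not match.

## Methods

Say that a set $F$ of gates has *merged size at most $D$* if it can be partitioned into blocks with two properties. First, after exchanging gates that act on disjoint qubits, each block $j$ is a consecutive subcircuit on $w_j$ qubits. Second, $\sum_j4^{w_j}\le D$. A block may contain many gates, but it acts as one unitary with $4^{w_j}$ real parameters. Our main technical result is the following.

**Proposition 2.** *Let $0<\varepsilon\le1/2$. For every architecture and every $r$-local observable of norm at most one, there is a set $F$ of merged size $O_r(\varepsilon^{-2}\ln^6(1/\varepsilon))$ with the following property. If $\theta$ is Haar distributed and $\theta'$ is obtained by independently resampling all gates outside $F$, then*
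$$
\mathbb E\,\big(f_\theta(x)-f_{\theta'}(x)\big)^2\le\varepsilon\qquad\text{for every input state }\rho(x).
$$
*Conversely, for every sufficiently small $\varepsilon$ there is an architecture with observable $Z_1$ for which every such $F$ has merged size $\Omega(\varepsilon^{-2}/\ln(1/\varepsilon))$.*

To choose $F$, we give a budget $M\approx\varepsilon^{-2}$ to the measured qubits and go through the circuit once. Each gate averages the budgets of its two qubits. A block on a set $C$ can be opened when $C$ holds at least $4^{|C|}$, and opening it costs a small fraction of the budget of $C$. The pruning error is bounded by the weight of second-moment trajectories that ever contain an unaffordable set. By the Cauchy–Schwarz inequality, this weight is at most the square root of a probability for a biased walk. A supermartingale bounds that probability by $\tilde O(1/M)$. Appendix B gives the details, and Appendix D proves the converse.

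***Proof sketch of Theorem 1.*** The pruned model has approximation error $\tilde O(M^{-1/2})$ and estimation error $\tilde O(M/N)$. The two balance at $M\approx N^{2/3}$. See Appendix C.

***Proof sketch of Theorem 2.*** A brickwork circuit of depth $d\le4^n$ has output variance about $2^{-n}$. The spectral gap shows that $\Omega(d)$ nats are needed to locate its output function, while each sample supplies $O_\sigma(2^{-n})$. We take $2^n\approx N/d$. See Appendix D.

***Proof sketch of Theorem 3.*** The error of a linear strategy is bounded below in terms of the covariance spectrum of the target. On a tree, the power sums of this spectrum obey a quadratic recursion, which diverges at exponent $0.74$. See Appendix E.

## Appendix A: Preliminaries

The three lemmas in this appendix are standard [2, 3, 15, 16]. We prove them in the forms we need.

### 1. Least squares and covering

**Lemma 2.** *Let $f$ and all members of a class $\mathcal G$ be bounded by one in absolute value. Suppose that $\mathcal G$ contains a $\delta$-net of cardinality $\mathsf N$ in the supremum norm. If the labels are $f(x_i)+\xi_i$ and $\hat g$ minimizes $\hat R_S$ over $\mathcal G$, then*
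$$
\mathbb E\|\hat g-f\|_\mu^2\le2\inf_{g\in\mathcal G}\|g-f\|_\mu^2+\frac{32(1+\sigma^2)\ln\mathsf N}{N}+(12+4\sigma)\delta .
$$

*Proof.* Put $\Delta=g-f$ and $\lambda=1/(16(1+\sigma^2))$. The excess loss of $g$ on one sample is $\ell_g=\Delta(x)^2-2\xi\Delta(x)$. Since $e^{-a}\le1-7a/8$ on $[0,1/4]$,
$$
\mathbb Ee^{-\lambda\ell_g}=\mathbb Ee^{-\lambda(1-2\lambda\sigma^2)\Delta^2}\le\mathbb Ee^{-7\lambda\Delta^2/8}\le e^{-\lambda\|\Delta\|_\mu^2/2}.
$$
Let $\bar\ell_g$ be the sample mean of $\ell_g$. By Jensen's inequality, the maximum of $\frac12\|g-f\|_\mu^2-\bar\ell_g$ over the net has expectation at most $\ln\mathsf N/(\lambda N)$. Moving $\hat g$ to a nearest net point changes this expression by at most $(6+2\sigma)\delta$ in expectation. Finally, $\mathbb E\bar\ell_{\hat g}\le\mathbb E\bar\ell_g=\|g-f\|_\mu^2$ for each $g\in\mathcal G$. ∎

**Lemma 3.** *Let $F$ have merged size at most $D$, and fix the gates outside $F$. The resulting class of functions contains a $\delta$-net in the supremum norm with $\ln\mathsf N\le2D\ln(1+4D/\delta)$.*

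*Proof.* The tuples of block unitaries lie in the unit ball of a real normed space of dimension at most $2D$, where the norm is the largest operator norm of a block. A maximal $\eta$-separated set of attainable tuples has at most $(1+2/\eta)^{2D}$ elements. There are at most $D$ blocks, so tuples within distance $\eta$ give functions within distance $2D\eta$. Take $\eta=\delta/2D$. ∎

### 2. An information-theoretic bound

**Lemma 4.** *Let $\theta$ have any prior on a parameter set on which $\|f_\theta\|_\mu^2=V$. Suppose that*
$$
\Pr_\theta\big[\langle f_\theta,f_{\theta'}\rangle_\mu\ge V/2\big]\le e^{-H}
$$
*for every $\theta'$ in this set. Then every ball of radius $\sqrt V/2$ in $L^2(\mu)$ has prior mass at most $e^{-H}$. If also $NV/2\sigma^2+\ln2\le H/2$, then every strategy has average prediction error at least $V/8$ under this prior.*

*Proof.* If $f_\theta$ and $f_{\theta'}$ lie in one such ball, then $\|f_\theta-f_{\theta'}\|_\mu^2\le V$, so their inner product is at least $V/2$. This proves the first claim.

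Compare the law of $(\theta,S)$ with the law in which the labels are pure noise. The relative entropy of the first with respect to the second is $NV/2\sigma^2$. Under the second law, $S$ is independent of $\theta$, so the event $\|\mathcal A(S)-f_\theta\|_\mu^2\le V/4$ has probability at most $e^{-H}$. If this event has probability $p$ under the first law, data processing gives $pH-\ln2\le NV/2\sigma^2$. Hence $p\le1/2$. ∎

## Appendix B: Bounds for the merged size of linear QML models

Write $\mathcal O=\sum_Pc_PP$ in the Pauli basis, and let $|P|$ be the size of the support of $P$. We may assume that $\mathcal O$ is not a multiple of the identity. Define
$$
I_v=\sum_{P:\,v\in\operatorname{supp}P}(4/3)^{|P|}c_P^2,\qquad\Gamma=\Big(\sum_vI_v^{2/3}\Big)^{3/2}.
$$
For $M\ge4$, put
$$
K=\lceil\log_4M\rceil,\qquad L=4K,\qquad J_*=(L+1)K^3,\qquad\kappa=\frac1{J_*+1}.
$$
We construct a set $F$ of merged size at most $6K^4M$ and bound its pruning error by $18\,\Gamma K/\sqrt M$.

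### 1. The pruning rule

Each qubit $v$ holds a budget $b_v$, with initial value
$$
b_v^0=M\,I_v^{2/3}\Big/\sum_uI_u^{2/3}.
$$
A nonempty set $C$ of qubits is *affordable* if $b(C):=\sum_{v\in C}b_v\ge4^{|C|}$. The total budget never exceeds $M$, so an affordable set has at most $K$ elements.

We also keep a partition of the qubits into *clusters*, which are initially singletons. To *buy* $C$ at step $t$ means to make $C$ a cluster, open a new block on $C$ containing gate $t$, and *tax* each $w\in C$ by multiplying $b_w$ by $1-\kappa$.

For $t=1,\dots,T$, let $e_t=\{u,v\}$, and let $C_u,C_v$ be the current clusters of $u,v$. First replace $b_u$ and $b_v$ by their average. Then apply the first case that holds.

1. If $C_u=C_v$, add gate $t$ to the block of this cluster.
2. If $C_u\cup C_v$ is affordable, buy it.
3. Otherwise *reset*: break $C_u$ and $C_v$ into singletons. Then buy $e_t$ if it is affordable, and *freeze* gate $t$ if it is not.

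Let $F$ be the set of gates that are not frozen, and let $b^t$ be the budgets after step $t$.

**Lemma 5.** *The set $F$ has merged size at most $M/\kappa\le6K^4M$.*

*Proof.* Buying $C$ removes at least $\kappa4^{|C|}$ from the total budget, and averaging preserves the total. So the sum of $4^{|C|}$ over all purchases is at most $M/\kappa$.

Between the first and last gates of a block on $C$, every gate that touches $C$ belongs to that block. Sort all gates by the opening time of their blocks, treating each frozen gate as its own block and keeping the order within blocks. This makes every block consecutive. It also preserves the order of any two gates that share a qubit. ∎

### 2. Second moments and trajectories

A *trajectory* from a set $A$ of qubits is a sequence $A_0=A,A_1,\dots,A_T$ obeying the following rule [10–12]. If $|A_{t-1}\cap e_t|=1$, step $t$ is a *split*, and $A_t$ is either $A_{t-1}\cup e_t$ (up) or $A_{t-1}\setminus e_t$ (down). Otherwise $A_t=A_{t-1}$.

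Let $\tau_t$ count the splits up to step $t$. An initial segment $(A_0,\dots,A_t)$ has *weight* $(2/5)^{\tau_t}$. The total weight of its completions is at most its own weight, because each split multiplies the total by $4/5$. Let $\Phi(A)$ be the total weight of trajectories from $A$ such that $e_t\subseteq A_t$ for some frozen gate $t$.

**Lemma 6.** *With $\theta,\theta'$ as in Proposition 2, for every input state,*
$$
\mathbb E\big(f_\theta(x)-f_{\theta'}(x)\big)^2\le2\sum_{P\ne I}(2/3)^{|P|}c_P^2\,\Phi(\operatorname{supp}P).
$$

*Proof.* Work on two copies of the register. Let $\mathcal T_t$ be the average of conjugation by $U_t\otimes U_t$. Let $\mathcal D_t$ be the average of conjugation by $U_t\otimes U_t'$, where $U_t'$ is an independent copy of $U_t$. Put $\mathcal T=\mathcal T_T\cdots\mathcal T_1$, and obtain $\mathcal T'$ by using $\mathcal D_t$ in place of $\mathcal T_t$ at each frozen gate. The left side of the lemma equals $2\Lambda(\mathcal O\otimes\mathcal O)$, where
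$$
\Lambda(B)=\operatorname{Tr}\big[\rho(x)^{\otimes2}(\mathcal T-\mathcal T')(B)\big].
$$

Conjugating both copies of $B$ by the same single-qubit unitary does not change $\Lambda(B)$, because the first gate on that qubit absorbs it. Therefore $\Lambda(P\otimes P')=0$ for $P\ne P'$, and $\Lambda(P\otimes P)$ depends only on $\operatorname{supp}P$. Also $\Lambda(I\otimes I)=0$.

If $P$ is trivial on $e_t$, both $\mathcal T_t$ and $\mathcal D_t$ fix $P\otimes P$. Otherwise $\mathcal D_t$ annihilates it, and $\mathcal T_t$ sends it to an average of fifteen terms $P'\otimes P'$. Thus $\mathcal T_t$, $\mathcal D_t$ and $\mathcal T_t-\mathcal D_t$ all preserve nonnegative combinations of such terms. Telescoping $\mathcal T-\mathcal T'$ gives $\Lambda(P\otimes P)\ge0$ for every $P$.

Let $W_A$ swap the two copies of the qubits in $A$. Then $W_A=2^{-|A|}\sum_{\operatorname{supp}P\subseteq A}P\otimes P$, and $3^{|A|}$ of these strings have support exactly $A$. Hence
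$$
\Lambda(P\otimes P)\le(2/3)^{|P|}\,\Lambda(W_{\operatorname{supp}P}).
$$

It remains to show that $\Lambda(W_A)\le\Phi(A)$. The Haar second-moment formula gives
$$
\mathcal T_t(W_A)=\begin{cases}\frac25\,(W_{A\cup e_t}+W_{A\setminus e_t}),&|A\cap e_t|=1,\\ W_A,&\text{otherwise,}\end{cases}\qquad\mathcal D_t(W_A)=2^{-|A\cap e_t|}\,W_{A\setminus e_t}.
$$
So $\mathcal T(W_A)$ is the sum of $(2/5)^{\tau_T}W_{A_T}$ over all trajectories. The expansion of $\mathcal T'(W_A)$ also has nonnegative coefficients. A trajectory not counted by $\Phi(A)$ satisfies $A_t\cap e_t=\emptyset$ at every frozen gate. It therefore occurs in the expansion of $\mathcal T'(W_A)$ with at least its weight, since $1/2\ge2/5$. The claim follows from $0\le\operatorname{Tr}[\rho(x)^{\otimes2}W_{A_T}]\le1$. ∎

Define the *failure time* $\zeta$ of a trajectory as the first $t\ge0$ at which some nonempty subset of $A_t$ is unaffordable under $b^t$. Set $\zeta=\infty$ if there is none. If gate $t$ is frozen, then $e_t$ is unaffordable under $b^t$. So every trajectory counted by $\Phi(A)$ has $\zeta<\infty$.

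### 3. Counting the taxes

The circuit may be arbitrarily long, but a trajectory with few splits is rarely taxed. The argument resembles the analysis of marking algorithms for paging [17]. Let $J_t$ be the number of pairs $(t',w)$ such that $t'\le t$ and $w\in A_{t'}$ is taxed at step $t'$.

**Lemma 7.** *If $\zeta<\infty$ and $\tau_\zeta\le L$, then $J_\zeta\le J_*$.*

*Proof.* One step taxes at most $K$ qubits. So the splits and step $\zeta$ together contribute at most $(L+1)K$.

The other steps before $\zeta$ form at most $L+1$ runs of consecutive steps. Within a run, $A_t$ is a fixed set $B$ with $|B|\le K$, and every gate lies inside $B$ or outside $B$. Every nonempty subset of $B$ is affordable at the end of each step of the run, and hence also just before that step's tax.

Call a set *mixed* if it meets both $B$ and its complement. At the start of the run there are at most $K$ mixed clusters. The two qubits $u,v$ of a gate lie on the same side, so $C_u\cup C_v$ is mixed only if $C_u$ or $C_v$ is mixed. Singletons and the pair $e_t$ are not mixed. Hence the number of mixed clusters never increases during the run.

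Consider a reset in which $C_u\cup C_v$ meets $B$. This union is unaffordable, so it is not contained in $B$. It is therefore mixed, and the reset destroys a mixed cluster. Thus there are at most $K$ such resets in the run.

Fix $w\in B$. The resets of its cluster divide the run into at most $K+1$ periods, with each reset starting a new period. Within a period, the sizes of its cluster at successive taxes increase strictly and lie in $\{2,\dots,K\}$. So $w$ is taxed at most $K^2-1$ times in the run. In total,
$$
J_\zeta\le(L+1)\big(K+K(K^2-1)\big)=J_*.\qquad∎
$$

### 4. The potential function

For $z\ge0$, define
$$
h(z)=(1+\sqrt z)^{-2},\qquad g(z)=1+3h(z).
$$

**Lemma 8.** *The function $g$ is decreasing and log-convex, and*
$$
\tfrac45+\tfrac15\,g(z/2)^2\le g(z),\qquad h((1-\kappa)z)\le\frac{h(z)}{1-\kappa},\qquad h(z)\le\min\{1,1/z\}.
$$

*Proof.* The function $\ln(1+\sqrt z)$ is concave, so $h$ is log-convex. Sums of log-convex functions are log-convex, so $g$ is too. Monotonicity and the last two inequalities are immediate. With $y=\sqrt{z/2}$, the first inequality is equivalent to
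$$
(1+\sqrt2\,y)^2\big(1+\tfrac45y+\tfrac25y^2\big)\le(1+y)^4 .
$$
Since $2\sqrt2\le3$, the left side is at most $1+3.8y+4.8y^2+2.8y^3+0.8y^4$. Each coefficient is at most the corresponding coefficient of $(1+y)^4$. ∎

**Lemma 9.** *Let $A$ be nonempty, with $\beta=\min_{v\in A}b_v^0>0$. Then $\Phi(A)\le9K\,2^{|A|}/\sqrt\beta$.*

*Proof.* Trajectories with more than $L$ splits have total weight at most $2^L(2/5)^L\le2^{-K}\le M^{-1/2}$. Every other trajectory counted by $\Phi(A)$ lies in the event
$$
E=\{\zeta<\infty,\ \tau_\zeta\le L\}.
$$

Let $\mathbb P^-$ be the law on trajectories under which each split goes up with probability $1/5$. Let $\mathbb P^+$ be the law under which it goes up with probability $4/5$. The weight of an initial segment is the geometric mean of its probabilities under these two laws. Cut each trajectory in $E$ at time $\zeta$. Distinct segments obtained in this way define disjoint events, so the Cauchy–Schwarz inequality gives
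$$
\Phi(A)\le M^{-1/2}+\sqrt{\mathbb P^+(E)\,\mathbb P^-(E)}\le M^{-1/2}+\sqrt{\mathbb P^-(E)}.\tag{B1}
$$

For a scale $s>0$, define
$$
G_t=\prod_{v\in A_t}g(b_v^t/s)-1=\sum_{\emptyset\ne C\subseteq A_t}\ \prod_{v\in C}3h(b_v^t/s),\qquad Y_t=(1-\kappa)^{J_t}G_t .
$$
We claim that $Y_t$ is a nonnegative supermartingale under $\mathbb P^-$. Consider step $t$, with $e_t=\{u,v\}$, after the averaging and the move of the trajectory but before the tax.

- If $u,v\notin A_{t-1}$, the product is unchanged.
- If $u,v\in A_{t-1}$, averaging cannot increase the product, by log-convexity.
- If only $u\in A_{t-1}$, both new budgets are at least $b_u^{t-1}/2$. With $z=b_u^{t-1}/s$, the factor $g(z)$ is replaced by a factor of mean at most $\frac45+\frac15g(z/2)^2\le g(z)$.

By the second expression for $G_t$ and Lemma 8, taxing $j$ qubits of $A_t$ multiplies $G_t$ by at most $(1-\kappa)^{-j}$. The prefactor in $Y_t$ cancels this, which proves the claim. The same expression gives
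$$
Y_0\le4^{|A|}s/\beta .
$$

Let $E_k\subseteq E$ be the event that $A_\zeta$ contains an unaffordable set $C$ of size $k$. Every set of size $K+1$ is unaffordable, so $E$ is covered by $E_1,\dots,E_{K+1}$. To bound $E_k$, take $s=k4^k$. On $E_k$, the mean of $b_v^\zeta/s$ over $C$ is less than $k^{-2}$. Since $g\ge1$ is decreasing and log-convex,
$$
G_\zeta\ge g(k^{-2})^k-1\ge4^k/7 .
$$
For $k=1$, the last step holds because $g(1)=7/4$. For $k\ge2$, the inequality $g\ge4h^{3/4}$ gives $g(k^{-2})^k\ge4^k(1+1/k)^{-3k/2}\ge4^ke^{-3/2}$, and $e^{-3/2}-1/16>1/7$.

By Lemma 7, $(1-\kappa)^{J_\zeta}\ge1/e$ on $E$. So $Y_\zeta\ge4^k/(7e)$ on $E_k$. The maximal inequality for nonnegative supermartingales gives $\mathbb P^-(E_k)\le7ek\,4^{|A|}/\beta$. Summing over $k\le K+1$,
$$
\mathbb P^-(E)\le21eK^2\,4^{|A|}/\beta\le64K^2\,4^{|A|}/\beta .
$$
Insert this into (B1) and use $\beta\le M$. ∎

**Theorem 4.** *For every architecture, every observable and every $M\ge4$, the set $F$ has merged size at most $6K^4M$, and for every input state*
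$$
\mathbb E\big(f_\theta(x)-f_{\theta'}(x)\big)^2\le\frac{18\,\Gamma K}{\sqrt M}.
$$

*Proof.* The size bound is Lemma 5. By Lemmas 6 and 9, the error is at most
$$
18K\sum_{P\ne I}(4/3)^{|P|}c_P^2\max_{v\in\operatorname{supp}P}(b_v^0)^{-1/2}\le18K\sum_{v}I_v\,(b_v^0)^{-1/2}=\frac{18\,\Gamma K}{\sqrt M},
$$
where terms with $c_P=0$ or $I_v=0$ are omitted. ∎

### 5. Local observables

The next lemma combines a reduction to Boolean variables, as in [18], with an argument from [19].

**Lemma 10.** *If $\mathcal O$ is $r$-local and $\|\mathcal O\|\le1$, then $\Gamma\le4r^4(2e)^{2r}$.*

*Proof.* For $z\in[-1,1]^{3n}$, let $p(z)$ be the expectation of $\mathcal O$ in the product state with Bloch vectors $(z_{v,X},z_{v,Y},z_{v,Z})/\sqrt3$. Then $|p|\le1$, and
$$
p(z)=\sum_P3^{-|P|/2}c_P\prod_{v\in\operatorname{supp}P}z_{v,P_v}.
$$
Fix $z\in\{\pm1\}^{3n}$, and multiply the coordinates with $z_i\partial_ip(z)>0$ by a common variable in $[-1,1]$. This gives a polynomial of degree at most $r$ that is bounded by one. By Markov's inequality for polynomials, its derivative at $1$ is at most $r^2$. Treating the other sign in the same way gives $\sum_i|\partial_ip(z)|\le2r^2$.

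Under the uniform measure on the cube, a polynomial $q$ of degree at most $r$ satisfies $\|q\|_2\le e^r\|q\|_1$ [20, Thm. 9.22]. Moreover, $I_v\le4^r\sum_a\|\partial_{v,a}p\|_2^2$. Therefore
$$
\Gamma^{1/2}\le\sum_vI_v^{1/2}\le(2e)^r\sum_i\|\partial_ip\|_1\le2r^2(2e)^r.\qquad∎
$$

The first part of Proposition 2 follows from Theorem 4 and Lemma 10. Take $M$ to be a sufficiently large multiple of $\varepsilon^{-2}\ln^2(1/\varepsilon)$, with the multiple depending only on $r$.

## Appendix C: Proof of Theorem 1

Take $F$ from Theorem 4, and put $D=6K^4M$. Condition on the target $\theta$ and on the random initialization. The class searched by $\mathcal A_F$ contains $f_{\theta'}$, where $\theta'$ agrees with $\theta$ on $F$ and with the initialization elsewhere. Apply Lemmas 2 and 3 with $\delta=1/N$. Then average over the target and the initialization, using Theorem 4 at each input. This gives
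$$
\mathcal E(\mathcal A_F)\le\frac{36\,\Gamma K}{\sqrt M}+\frac{64(1+\sigma^2)D\ln(1+4DN)+12+4\sigma}{N}.
$$
Choose $M=\max\{4,\,N^{2/3}\ln^{-8/3}N\}$, so that $K=O(\ln N)$. By Lemma 10, both terms are $O_{r,\sigma}(N^{-1/3}\ln^{7/3}N)$.

Alternatively, let $F$ contain every gate. Its merged size is at most $16T$, and there is no approximation error. Lemmas 2 and 3 give $O_\sigma(T\ln N/N)$ when $T\le N$. The same bound is trivial when $T>N$, because the error is at most $4$. Choose between the two sets according to which term of the minimum in Theorem 1 is smaller. ∎

### Extension to larger gates

**Corollary 1.** *Let the trainable gates act on arbitrary sets of at least two qubits, with independent Haar priors, and keep the other assumptions of Theorem 1. Then $\mathcal E^*=O_{r,\sigma}(N^{-1/3}\ln^{7/3}N)$.*

*Proof.* Replace each gate by $d$ brickwork steps on its qubits. Theorem 1 bounds $\mathcal E^*$ for this model uniformly in $d$. By (D1) below and the Peter–Weyl theorem, each replacement converges weakly to a Haar gate, up to phase, as $d\to\infty$.

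It suffices to consider strategies with values in $[-1,1]$. By Pinsker's inequality, the expected error of each such strategy is a $(4+2\sqrt N/\sigma)$-Lipschitz function of the target in the supremum norm. The average errors therefore converge uniformly over strategies, and so their infima converge. ∎

## Appendix D: Proof of Theorem 2

### 1. Brickwork targets

A *brickwork step* on $n$ qubits applies independent Haar gates to the pairs $(2j-1,2j)$ and then to the pairs $(2j,2j+1)$. It has $n-1$ gates. Put $q=2^n$ and $\gamma=2^{-53}$. We use two published results.

First, by [13, Thm. 1.3], a product $U_\theta$ of $d$ independent steps satisfies
$$
\big\|\mathbb E\,\pi(U_\theta)-\mathbb E_{\rm Haar}\,\pi(U)\big\|\le e^{-\gamma d}\tag{D1}
$$
for every finite-dimensional unitary representation $\pi$ of $\mathrm U(q)$ that is trivial on global phases.

Second, by [21, Thm. 5.17], a real function $a$ on $\mathrm U(q)$ that is $\ell$-Lipschitz in the Hilbert–Schmidt norm satisfies
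$$
\Pr_{\rm Haar}\big[|a-\mathbb Ea|\ge t\big]\le2e^{-(q-2)t^2/(24\ell^2)}.\tag{D2}
$$

Take $\mathcal O=Z_1$, and let the input be the amplitude encoding of a uniformly random unit vector in $\mathbb C^q$. Then $\|f_\theta\|_\mu^2=V:=1/(q+1)$ for every $\theta$. Let $d_0=24/\gamma$. We pass from moments to the mass of a ball as in [22].

**Lemma 11.** *If $d_0\le d\le q^2$, the first hypothesis of Lemma 4 holds with $H=\gamma d/4$.*

*Proof.* Fix $\theta'$, and put $\mathcal O'=U_{\theta'}^\dagger Z_1U_{\theta'}$. Then $\langle f_\theta,f_{\theta'}\rangle_\mu=V\,a(U_\theta)$, where
$$
a(U)=\operatorname{Tr}[Z_1U\mathcal O'U^\dagger]/q .
$$
The function $a$ is bounded by one, has Haar mean zero, and is $(2/\sqrt q)$-Lipschitz. By (D2), $\Pr_{\rm Haar}[|a|\ge1/4]\le2e^{-q^2/3072}\le2e^{-\gamma d}$.

The power $a^{2k}$ is a matrix element, between unit vectors, of a tensor power of the conjugation representation. So (D1) and Markov's inequality give
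$$
\Pr\big[a(U_\theta)\ge\tfrac12\big]\le4^k\big(16^{-k}+3e^{-\gamma d}\big).
$$
For $k=\lfloor\gamma d/4\rfloor$, this is at most $7e^{-\gamma d/3}\le e^{-\gamma d/4}$. ∎

### 2. Choice of depth and width

Put $N'=8N/(\gamma\sigma^2)$. Assume first that $N$ is large enough that $N'^{2/3}\ge d_0$ and $\sigma/\sqrt N\le1/2$. Define
$$
d=\big\lfloor\min\{T/\log_2N',\ N'^{2/3}\}\big\rfloor .
$$

Suppose that $d\ge d_0$, and let $q=2^n$ be the least power of two with $q\ge N'/d$. Then $q^2\ge d$, and the circuit has $d(n-1)\le d\log_2N'\le T$ gates. Both $NV/2\sigma^2$ and $\ln2$ are at most $\gamma d/16$. Lemmas 4 and 11 give
$$
\mathcal E^*\ge\frac V8\ge\frac d{32N'},
$$
which is the required bound.

If $d<d_0$, then $T=O_\sigma(\ln N)$, and it is enough to prove $\mathcal E^*=\Omega_\sigma(1/N)$. Use one gate and the constant input $|00\rangle$. The target is then a number $z$ with density $\frac34(1-z^2)$ on $[-1,1]$, and this density exceeds $1/2$ on $[-1/2,1/2]$. Put $\eta=\sigma/\sqrt N$. The sample laws for $z$ and $z+\eta$ have total variation distance at most $1/2$, so the errors of any strategy at these two targets sum to at least $\eta^2/8$. Integrating over $z\in[-1/2,0]$ gives $\mathcal E^*\ge\sigma^2/(64N)$.

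Since $\mathcal E^*$ is nonincreasing in $N$, the one-gate model also handles the remaining bounded range of $N$. ∎

### 3. The converse in Proposition 2

Choose $q=2^n$ with $64\varepsilon\le V<128\varepsilon$, and take $d=q^2$. For small $\varepsilon$ we have $d\ge d_0$. Suppose that $F$ has merged size $D$ and the stated property. Average over inputs, and fix values of the resampled gates for which the mean error is at most $\varepsilon$.

With probability at least $3/4$, the target is within distance $\sqrt V/4$ of the resulting class. It is then within $\sqrt V/2$ of the net given by Lemma 3 with $\delta=\sqrt V/4$. By Lemmas 4 and 11, each ball of that radius has mass at most $e^{-\gamma q^2/4}$. Hence
$$
2D\ln\big(1+16D/\sqrt V\big)\ge\gamma q^2/4-\ln(4/3).
$$
Since $q=\Theta(1/\varepsilon)$, this gives $D=\Omega(\varepsilon^{-2}/\ln(1/\varepsilon))$. ∎

### 4. Proof of Proposition 1

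In each case we verify the first hypothesis of Lemma 4 with $V=\Theta(1)$ and $H=\Omega(T)$.

(a) Use qubits $0,\dots,T$, the observable $Z_0$, and uniformly random computational basis inputs. Let gate $t$ be either the identity or a CNOT from qubit $t$ to qubit $0$. These choices give $2^T$ orthonormal parity functions. The uniform prior on them has $V=1$ and $H=T\ln2$, and a supremum is at least an average.

(b) We may take $T$ odd. Place the gates on disjoint pairs, and give the pairs independent, uniformly random pure input states. Let $\mathcal O$ be the majority of $T$ operators $Z$, one from each pair. If $\hat m$ denotes the Fourier coefficients of majority, then
$$
\langle f_\theta,f_{\theta'}\rangle_\mu=\sum_{B\ne\emptyset}\hat m(B)^2\,5^{-|B|}\prod_{t\in B}a_t,\qquad a_t=\tfrac14\operatorname{Tr}\big[U_t^\dagger ZU_t\,U_t'^\dagger ZU_t'\big].
$$
Majority has Fourier weight at least $2/\pi$ at degree one [20], so $V\ge2/(5\pi)$. For fixed $\theta'$, the $a_t$ are independent, have mean zero and lie in $[-1,1]$. By symmetry, changing one of them changes the sum by at most $\frac2T\sum_B|B|5^{-|B|}\hat m(B)^2\le\frac2{5T}$. The bounded differences inequality gives $H=\Omega(T)$.

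(c) Use two qubits and the observable $Z_1$. Let the input consist of independent Haar unitaries $x^{(1)},\dots,x^{(T)}$, and apply $U_1x^{(1)}U_2x^{(2)}\cdots U_Tx^{(T)}$ to $|00\rangle$. Then $V=1/5$. Let $\chi(U)=(|\operatorname{Tr}U|^2-1)/15$ be the normalized character of the adjoint representation. Averaging over the $x^{(t)}$ one at a time, using Schur's lemma, gives
$$
|\langle f_\theta,f_{\theta'}\rangle_\mu|\le V\prod_{t=2}^T|\chi(U_tU_t'^\dagger)| .
$$
Since $\mathbb E\chi^2=1/225$, Markov's inequality allows $e^{-H}=4\cdot225^{1-T}$. ∎

## Appendix E: Proof of Theorem 3

### 1. Linear strategies

Let the input be a product of independent, uniformly random pure qubit states. The functions $\phi_P(x)=3^{|P|/2}\operatorname{Tr}[P\rho(x)]$ are orthonormal in $L^2(\mu)$. Write $f_\theta=\sum_Pa_P\phi_P$. The law of $U_\theta^\dagger\mathcal OU_\theta$ is invariant under Pauli conjugation, so $\mathbb E[a_Pa_{P'}]=0$ for $P\ne P'$. Put $\lambda_P=\mathbb Ea_P^2$.

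We use the bound of Opper and Vivarelli [23], whose proof is short. Condition on the inputs and on any internal randomness. The coefficient of $\phi_P$ in the output of a linear strategy is then $w\cdot y$ for a fixed $w\in\mathbb R^N$. With $\varphi=(\phi_P(x_i))_{i\le N}$,
$$
\mathbb E(w\cdot y-a_P)^2\ge\lambda_P(w\cdot\varphi-1)^2+\sigma^2|w|^2\ge\frac{\sigma^2\lambda_P}{\sigma^2+\lambda_P|\varphi|^2}.
$$
Since $\mathbb E|\varphi|^2=N$, the inequalities of Jensen and Bessel give
$$
\mathcal E(\mathcal A)\ge\sum_P\frac{\sigma^2\lambda_P}{\sigma^2+N\lambda_P}\ge\frac{\min\{1,\sigma^2\}}2\sum_P\min\Big\{\lambda_P,\frac1N\Big\}.\tag{E1}
$$

### 2. The spectrum of a tree

In a binary-tree architecture, gate $1$ acts on the measured qubit and a new qubit. Each of these two qubits is then the root of its own, disjoint subtree. A gate sends a nonidentity Pauli operator to the left subtree alone, to the right subtree alone, or to both, with total mean squared coefficients $1/5$, $1/5$ and $3/5$.

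Put $\alpha=0.74$. For the complete tree of depth $j\ge1$, let $s_j=\sum_P\lambda_P^\alpha$. A leaf carries three equally weighted Pauli operators, each with a further factor $1/3$ from the normalization of $\phi_P$. Hence
$$
s_0=3\cdot9^{-\alpha},\qquad s_{j+1}=s_j\big(2\cdot5^{-\alpha}+(3/5)^\alpha s_j\big).
$$
At $j=0$, the bracket equals $2\cdot5^{-\alpha}+3\cdot15^{-\alpha}>0.607+0.404>1$. So $s_j$ increases to infinity. Fix $j\ge1$ such that $\Xi:=(3/5)^\alpha s_j>1$.

Now attach a copy of this fixed tree to each leaf of a binary tree with $m$ leaves. Consider strings $P=P_1\otimes\cdots\otimes P_m$ that are nontrivial on every copy. They satisfy
$$
\lambda_P=(3/5)^{m-1}\prod_i\lambda_{P_i}\ge e^{-W},\qquad W:=\sum_i\ln\frac5{3\lambda_{P_i}},
$$
where $\lambda_{P_i}$ refers to the fixed tree.

Draw the $P_i$ independently with probabilities $\lambda_{P_i}^\alpha/s_j$. Then $W$ is a sum of $m$ independent copies of a fixed bounded variable with some mean $\eta>0$. Take $m=\lceil\ln N/\eta\rceil$. The model has $O(\ln N)$ gates, and $\mathbb E|W-\ln N|=O(\sqrt m)$.

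For every real $W$, we have $\min\{e^{-W},1/N\}\ge N^{\alpha-1}e^{-\alpha W}e^{-|W-\ln N|}$. Summing over the strings above and applying Jensen's inequality,
$$
\sum_P\min\Big\{\lambda_P,\frac1N\Big\}\ge N^{\alpha-1}\,\Xi^m\,\mathbb Ee^{-|W-\ln N|}\ge N^{\alpha-1}\,\Xi^me^{-O(\sqrt m)}=\Omega(N^{-0.26}).
$$
Together with (E1), this proves Theorem 3. ∎
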